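# Parallel Feedforward Compensation on Few Agents: Negative Inertia and Irreversible Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how many agents must carry a stable parallel feedforward compensator (PFC) to reach consensus over a signed weighted graph with an indefinite Laplacian. We consider $N\ge4$ heterogeneous scalar linear agents, each with one integrator, otherwise stable poles and no positive real zeros. The answer depends on whether the graph is directed. Firstly, for passive agents on an undirected graph with a simple zero Laplacian eigenvalue, a set of agents suffices exactly when its principal submatrix has as many negative eigenvalues as the Laplacian. A single negative edge can then force $N-1$ compensators. Secondly, on every weight-balanced graph with a non-symmetric Laplacian, a simple zero eigenvalue and nonzero in-degrees, three compensators suffice for almost all agent gains, however many modes are unstable. The number three cannot be lowered in general. Three also suffice for almost all weights on every strongly connected digraph other than a bidirectional tree. The three compensators are designed from the full network model, and no bound on their order is given.

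## 1. Introduction

Negative edge weights model antagonistic interactions in a network, and they can make diffusively coupled agents diverge. Much is known about when this happens. Semidefiniteness of signed Laplacians is related to effective resistance in [1], and their inertia is studied in [2,3]. When the Laplacian is indefinite, some agents have to be modified. In [4], input nodes are selected so that the Laplacian restricted to the remaining nodes is positive definite. In [5], self-loops are added at the agents incident to negative edges. Both remedies change the value to which the network converges.

A parallel feedforward compensator (PFC) [6,7] is driven by the input of an agent and adds its own output to that of the agent. If it is stable, it falls silent as the couplings vanish, so it leaves the consensus value intact. Li, Lestas and Qiu [8] showed that such compensators synchronize passive agents over weight-balanced signed graphs with a simple zero Laplacian eigenvalue, even if the Laplacian is indefinite. Their design passivates the graph by placing a PFC with direct feedthrough on every agent. It is natural to ask which agents actually need one. To our knowledge, this question has not been studied.

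The question is one of stabilization by a controller that is both decentralized and stable. The theory of decentralized fixed modes [9,10] allows unstable controllers. For a single channel, a stable controller exists if and only if the parity interlacing property holds [11,12]. For several channels, [13] shows that a parity condition at the decentralized blocking zeros is necessary, and that it is sufficient under an additional connectivity condition. As far as we know, that sufficiency result does not cover scalar channels. Indeed, we will meet obstructions that are not parity conditions, and the main task is to show that three well-chosen agents can avoid all of them.

Our contributions, for the class of agents described in the abstract, are as follows.

1. For passive agents on undirected graphs with a simple zero eigenvalue, we characterize the sets of agents that suffice. Dynamic compensators do no better than static ones, and finding a smallest set is NP-hard (Theorem 1 and Corollary 1).
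2. For weight-balanced graphs with $L\neq L^T$, a simple zero eigenvalue and nonzero in-degrees, we reduce the number of compensators from $N$ to three, for almost all agent gains (Theorem 3). Any three agents on a suitable cycle can be used. Two agents do not suffice in general (Theorem 4).
3. Without assuming balance, we determine the strongly connected topologies on which three compensators suffice for almost all weights (Theorem 5).

Section 2 collects preliminaries and Section 3 formulates the problem. Sections 4 and 5 treat undirected and directed graphs, respectively, with examples. Section 6 concludes.

## 2. Preliminaries

Notation: $X[S,T]$ is the submatrix of $X$ with rows $S$ and columns $T$, and $X[S]:=X[S,S]$. The adjugate and pseudoinverse are $\operatorname{adj}X$ and $X^\dagger$. For symmetric $X$, the number of negative eigenvalues is $n_-(X)$. The all-one vector is $\mathbf 1$. A polynomial is *multi-affine* if it has degree at most one in each variable. We write $\partial_i$ for $\partial/\partial c_i$. "Almost all" refers to Lebesgue measure.

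### 2.1. Signed weighted graphs and irreversible cycles

The agents form the set $\mathcal N=\{1,\dots,N\}$, with $N\ge4$. The edge from $k$ to $i\ne k$ has real weight $a_{ik}$, which is zero if the edge is absent. The Laplacian has entries $L_{ik}=-a_{ik}$ and $L_{ii}=\sum_k a_{ik}$, the in-degree. Thus $L\mathbf 1=0$. The graph is *weight-balanced* if also $\mathbf 1^TL=0$. With $w_i:=\det L[\mathcal N\setminus\{i\}]$, we have
$$\operatorname{adj}L=\mathbf 1w^T,\qquad w^TL=0 .$$

**Assumption 1.** $w_i\neq0$ for all $i\in\mathcal N$.

For a weight-balanced graph, all $w_i$ equal one number $\tau$, and $N\tau$ is the product of the eigenvalues of $L$ other than the trivial zero. Assumption 1 then says that zero is a simple eigenvalue, as in [8]. In that case $\tau>0$ if and only if $L$ has an even number of negative real eigenvalues.

A *cycle* is a cyclic sequence of $\ell\ge3$ distinct agents $i_1,\dots,i_\ell$. It is *irreversible* if
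$$L_{i_1i_2}L_{i_2i_3}\cdots L_{i_\ell i_1}\neq L_{i_2i_1}L_{i_3i_2}\cdots L_{i_1i_\ell}.$$
It is *chordless* if $L_{ij}=L_{ji}=0$ for any two of its agents that are not consecutive. Part (ii) below is Kolmogorov's reversibility criterion [14] with signed weights.

**Lemma 1.** *(i) Every shortest irreversible cycle is chordless. (ii) If the graph is weight-balanced, Assumption 1 holds and $L\ne L^T$, then an irreversible cycle exists.*

**Proof.** (i) Two non-consecutive agents $i,j$ split the cycle into two arcs. Let $a,b$ be the products of the entries of $L$ along the arcs from $i$ to $j$ and from $j$ to $i$, and let $a',b'$ be the reversed products. Closing either arc gives a shorter cycle, so $aL_{ji}=a'L_{ij}$ and $bL_{ij}=b'L_{ji}$. This linear system has determinant $ab-a'b'\neq0$. Hence $L_{ij}=L_{ji}=0$.

(ii) The graph is strongly connected. Otherwise, some nonempty proper subset $T$ receives no edge from outside, so $L[T]\mathbf 1=0$ and $w_k=0$ for $k\notin T$. Suppose that no cycle is irreversible. Every edge lies on a closed directed path, so its reverse is also an edge. The ratios $L_{ij}/L_{ji}$ multiply to one around every cycle, so there are $d_i\neq0$ with $d_iL_{ij}=d_jL_{ji}$. Summing over $i$ gives $d^TL=0$. Hence $d$ is a multiple of $\mathbf 1$ and $L=L^T$, a contradiction. ∎

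### 2.2. Stable transfer functions and strong stabilization

Let $\mathcal{RH}_\infty$ be the ring of proper real rational functions without poles in $\operatorname{Re}s\ge0$. A *unit* is an element with no zero in $\operatorname{Re}s\ge0$ or at infinity. We use the parity interlacing theorem in the following form.

**Lemma 2** ([11,12])**.** *Let $a,b\in\mathcal{RH}_\infty$ have no common zero in $\operatorname{Re}s\ge0$ or at infinity. There is $R\in\mathcal{RH}_\infty$ such that $a+bR$ is a unit if and only if $a$ has the same sign at all zeros of $b$ in $[0,\infty]$.*

## 3. Partial Feedforward Compensation and Problem Formulation

### 3.1. Compensators on a subset of the agents

Throughout the paper, agent $i$ is a scalar system $y_i=P_iu_i$ with
$$P_i(s)=\frac{\theta_i\,p_i(s)}{s},\qquad \theta_i>0,\quad p_i\in\mathcal{RH}_\infty,\quad p_i(0)=1,\quad p_i(s)>0\ \text{ for real }s>0. \tag{1}$$
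We call $\theta=(\theta_1,\dots,\theta_N)$ the *gains*. The class (1) contains every strictly proper positive real function whose only imaginary pole is at the origin. It also contains passivity-short agents, such as $(s+1)/(s(s+k))$ with $0<k<1$ from [8, Example 3].

Each agent in a set $S\subseteq\mathcal N$ receives a stable PFC $C_i\in\mathcal{RH}_\infty$, and $C_i=0$ for $i\notin S$. With $P=\operatorname{diag}(P_i)$ and $C=\operatorname{diag}(C_i)$, the interconnection is that of [8]:
$$u=-L(y+y_c),\qquad y=Pu,\qquad y_c=Cu. \tag{2}$$
All blocks are realized minimally. We say that $C$ *achieves consensus* if (2) is well-posed, its state matrix has a simple eigenvalue at zero, and all its other eigenvalues have negative real part.

For $c\in\mathbb C^S$, extended by zeros outside $S$, define
$$f(s,c):=\Big(\frac{s}{s+1}\Big)^{N-1}\det\big(I+L(P(s)+\operatorname{diag}c)\big). \tag{3}$$
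We have $\det(I+L\operatorname{diag}g)=\sum_{T\subseteq\mathcal N}\det L[T]\prod_{i\in T}g_i$ and $\det L=0$. Therefore $f$ is multi-affine in $c$ with coefficients in $\mathcal{RH}_\infty$, and
$$f(0,c)=\mu\prod_i\theta_i,\qquad f(\infty,c)=\det(I+L[S]\operatorname{diag}c),\qquad\text{where }\ \mu:=\sum_i\frac{w_i}{\theta_i}. \tag{4}$$

**Lemma 3.** *$C$ achieves consensus if and only if $f(s,C(s))$ is a unit. In this case, all outputs converge exponentially to a common value that depends neither on $C$ nor on its initial state.*

**Proof.** Well-posedness means $f(\infty,C(\infty))\neq0$. The open-loop characteristic polynomial is $s^N\delta(s)$ with $\delta$ Hurwitz. The closed-loop one is therefore a nonzero constant times $s(s+1)^{N-1}\delta(s)f(s,C(s))$, which proves the equivalence.

Write $P_i$ as $\theta_i/s$ plus a stable part, and let $\dot\xi_i=\theta_iu_i$ be the integrator. The zero mode has all $\xi_i$ equal and all other states zero. Since $w^TL=0$, the sum $\sum_iw_i\xi_i/\theta_i$ is conserved. The common limit is thus $\mu^{-1}\sum_iw_i\xi_i(0)/\theta_i$. ∎

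For identical integrators on a weight-balanced graph, this limit is the average of the initial outputs.

### 3.2. Problem formulation

A set $S$ is *sufficient* if some stable PFC that vanishes outside $S$ achieves consensus. Supersets of sufficient sets are sufficient. We address two questions.

1. Which sets are sufficient when the graph is undirected?
2. How small can a sufficient set be when the graph is directed?

## 4. Compensation over Undirected Graphs

Let $\mathcal V_S:=\{v\in\mathbb R^N:\mathbf 1^Tv=0,\ v_i=0\text{ for }i\in S\}$.

**Theorem 1.** *Suppose that $L=L^T$, zero is a simple eigenvalue of $L$, and each $P_i$ in (1) is positive real. The following are equivalent.*

- *(a) $S$ is sufficient.*
- *(b) $v^TL^\dagger v>0$ for all nonzero $v\in\mathcal V_S$.*
- *(c) $n_-(L[S])=n_-(L)$.*
- *(d) The static compensators $C_i=d$, $i\in S$, achieve consensus for all large $d$.*

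*The implications (a)⇒(b)⇔(c) hold without positive realness.*

**Proof.** Let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp$, and let $\bar L=Q^TLQ$. Then
$$\det(I+L(P+C))=\det\bar L\,\det Y,\qquad Y(s):=Q^T\big(L^\dagger+P(s)+C(s)\big)Q .$$

(a)⇒(b). By Lemma 3, the real symmetric matrix $Y(s)$ is nonsingular for $s\in(0,\infty]$. It is positive definite for small $s$, since every $P_i(s)\to+\infty$ while $C$ stays bounded. Hence $Y(\infty)>0$. As $C(\infty)v=0$ for $v\in\mathcal V_S$, (b) follows.

(b)⇒(d). By Finsler's lemma, $Y(\infty)>0$ for all large $d$. By positive realness, the Hermitian part of $Y(s)$ is then positive definite for $\operatorname{Re}s\ge0$, $s\neq0$. Also $\mu=\tau\sum_i\theta_i^{-1}\neq0$. So $f(s,C(s))$ is a unit. The implication (d)⇒(a) is trivial.

(b)⇔(c). The form $v^TL^\dagger v$ is nondegenerate on $\mathbf 1^\perp$, with negative index $n_-(L)$. Such a form is positive definite on a subspace if and only if its orthogonal complement, taken with respect to the form, has the full negative index. A vector $Lx$ lies in the complement of $\mathcal V_S$ if and only if $x$ is constant outside $S$. Subtracting a multiple of $\mathbf 1$, we may take $x$ to vanish there. The form then equals $x^TLx$, whose negative index on these vectors is $n_-(L[S])$. ∎

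**Corollary 1.** *Finding a smallest sufficient set is NP-hard, already for $P_i=1/s$ and rational symmetric $L$.*

**Proof.** Let $H$ be the adjacency matrix of a simple graph on $\mathcal N$. The polynomial $k\mapsto\det Q^T(I+kH)Q$ is nonzero and has degree at most $N-1$. Choose $k\in\{1,\dots,N\}$ at which it does not vanish. With $\Pi=I-\mathbf 1\mathbf 1^T/N$, the Laplacian $L=(\Pi(I+kH)\Pi)^\dagger$ has a simple zero eigenvalue and is computable in polynomial time.

If $S$ is a vertex cover, then $v^TL^\dagger v=v^Tv$ on $\mathcal V_S$. If $S$ misses an edge $\{i,j\}$, then $v=e_i-e_j$ gives $v^TL^\dagger v=2-2k\le0$. The sufficient sets are thus exactly the vertex covers. ∎

### Example 1

Consider an undirected ring with unit weights on the edges $\{i,i+1\}$, $i<N$, and weight $-1/(N-2)$ on the edge $\{1,N\}$. Then $\tau=-1/(N-2)$ and
$$x^TLx=\sum_{i<N}(x_{i+1}-x_i)^2-\frac{(x_N-x_1)^2}{N-2},$$
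so $n_-(L)=1$. If $x$ vanishes at two agents, then $x_N-x_1$ is a sum of at most $N-2$ increments, and the Cauchy–Schwarz inequality gives $x^TLx\ge0$. By Theorem 1, at least $N-1$ agents need a compensator, although there is only one negative edge. This is the worst case for passive agents, because $\mathcal V_S=\{0\}$ when $|S|=N-1$.

## 5. Compensation over Directed Graphs

A stable PFC that achieves consensus traces a real path $s\mapsto C(s)$, $s\in[0,\infty]$, along which $f$ does not vanish. For symmetric $L$, such a path cannot change the inertia of $Y$. We show that three agents on an irreversible cycle remove this obstruction, except for one region that the path can avoid. We then turn the path into compensators.

### 5.1. Reduction to three agents

Let $U=\mathcal N\setminus S$ be nonempty. For $h\in\mathbb C^U$, extended by zeros on $S$, set
$$M(h)=L+\operatorname{diag}h,\qquad F(h)=\det M(h),\qquad B(h)=\operatorname{adj}M(h),\qquad A(h)=\frac{B(h)[S]}{F(h)}.$$
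Then
$$B_{ij}(0)=w_j,\qquad F(h)=\sum_{u\in U}w_uh_u+\text{terms of higher degree}. \tag{5}$$
We write $M(s),F(s),B(s),A(s)$ for the values at $h_u=1/P_u(s)$.

Multiply column $u\in U$ of $I+L(P+\operatorname{diag}c)$ by $h_u$, and then multiply on the left by $M^{-1}$. The result is block triangular, with diagonal blocks $A+P[S]+\operatorname{diag}c$ and $I$. Hence
$$f(s,c)=\kappa(s)F(s)\det\big(A(s)+P(s)[S]+\operatorname{diag}c\big),\qquad \kappa:=\Big(\frac s{s+1}\Big)^{N-1}\prod_{u\in U}P_u . \tag{6}$$
Note that $\kappa(s)>0$ for $s>0$.

Until the end of Section 5.3, let $S=\{1,2,3\}$. For a $3\times3$ matrix $X$, put
$$\alpha=X_{12}X_{23}X_{31},\qquad\beta=X_{21}X_{32}X_{13},\qquad\Delta(X)=\alpha-\beta,\qquad \pi_i=X_{jk}X_{kj},$$
where $\{i,j,k\}=\{1,2,3\}$. With $x_i=X_{ii}+c_i$, we have
$$q(c):=\det(X+\operatorname{diag}c)=x_1x_2x_3-\sum_i\pi_ix_i+\alpha+\beta .$$
For real $X$, we call $c\in\mathbb R^3$ *trapped* if
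$$\alpha q<0,\qquad \alpha\pi_ix_i<0,\qquad \pi_i\,\partial_iq>0\qquad\text{for } i=1,2,3. \tag{7}$$

**Lemma 4.** *Let $X\in\mathbb C^{3\times3}$ have nonzero off-diagonal entries and $\Delta(X)\neq0$.*

*(i) If $q(c_1,c_2,\cdot)$ vanishes identically, then $(\pi_1x_1,\pi_2x_2)$ equals $(\alpha,\beta)$ or $(\beta,\alpha)$.*

*(ii) If $X$ is real, then any two untrapped points at which $q$ has the same nonzero sign are joined by a path in $\{c\in\mathbb R^3:q(c)\ne0\}$.*

**Proof.** Let $z_i=\pi_ix_i/\alpha$ and $\rho=\beta/\alpha\notin\{0,1\}$. Since $\pi_1\pi_2\pi_3=\alpha\beta$,
$$q/\alpha=a+bz_3,\qquad a=1+\rho-z_1-z_2,\qquad b=z_1z_2/\rho-1 .$$
The equations $a=b=0$ give $\{z_1,z_2\}=\{1,\rho\}$, which is (i).

For (ii), fix $\varepsilon=\pm1$ and let $\Omega=\{\varepsilon q/\alpha>0\}$. Its projection to the $(z_1,z_2)$-plane is $\Omega'=\{b\neq0\}\cup\{\varepsilon a>0\}$. The projection is open and its fibres are intervals, so connected subsets of $\Omega'$ have connected preimages.

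The hyperbola $b=0$ divides the plane into a middle region and two outer regions. An outer region is joined to the middle one within $\Omega'$ if $\varepsilon a>0$ somewhere on its branch. On the hyperbola,
$$a=-\frac{(z_1-1)(z_1-\rho)}{z_1}.$$
As $\rho\neq1$, this changes sign at $z_1=1$ and at $z_1=\rho$. The only branch without a sign change is the branch $z_1<0$ when $\rho>0$, and there $a>0$. Thus $\Omega$ is connected unless $\rho>0$ and $\varepsilon=-1$. In that case it has one additional component, lying over $\{z_1<0,\ z_1z_2>\rho\}$.

On this component $a,b>0$, so $z_3<-a/b<0$ and
$$|z_3|>\frac ab>\frac{\rho}{|z_1|}+\frac{\rho}{|z_2|}.$$
Hence $q/\alpha<0$, all $z_i<0$, and $z_jz_k>\rho$ for all $j\ne k$. Since $\partial_iq=\pi_i(z_jz_k/\rho-1)$, every point of this component is trapped. The untrapped points of $\Omega$ therefore lie in one connected open set, which is path connected. ∎

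The matrix $A(h)$ is the inverse of the Schur complement
$$K(h)=L[S]-L[S,U]\,(L[U]+\operatorname{diag}h)^{-1}L[U,S].$$
For $D=\operatorname{diag}(1,2,3)$, we have $\det(KD-DK)=-2\Delta(K)$ and $K^{-1}D-DK^{-1}=-K^{-1}(KD-DK)K^{-1}$. Hence
$$\Delta(K^{-1})=-\Delta(K)/(\det K)^2. \tag{8}$$
We call $S$ an *irreversible triple* if the rational function $\Delta(K(h))$ is not identically zero. This property depends only on $L$.

**Lemma 5.** *(i) Any three agents on a chordless irreversible cycle form an irreversible triple. (ii) Under Assumption 1, if an irreversible triple exists, then every agent belongs to one.*

**Proof.** (i) Let $\Gamma$ be the set of agents on the cycle. As the cycle is chordless, $M[\Gamma\setminus S]$ is a direct sum of three tridiagonal blocks, possibly empty, one for each arc between agents of $S$. Fix $h$ on $\Gamma\setminus S$ so that their determinants $\delta_1,\delta_2,\delta_3$ are nonzero, and let $h_u\to\infty$ outside $\Gamma$. Then $K(h)$ tends to the Schur complement $K'$ of $M[\Gamma]$ onto $S$.

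If the arc between $i$ and $j$ has $k$ inner agents, then $K'_{ij}$ is $(-1)^k$ times the product of the entries of $L$ along it from $i$ to $j$, divided by the determinant of its block. Thus $\pm\delta_1\delta_2\delta_3\Delta(K')$ is the difference of the two products around the cycle, which is nonzero.

(ii) Let $\tilde B=\operatorname{adj}(L+\operatorname{diag}h)$, now with $h\in\mathbb C^N$. Its entries are nonzero polynomials, since $\tilde B(0)=\mathbf 1w^T$. As $\Delta$ ignores diagonal entries, (8) shows that $\{i,j,k\}$ is irreversible if and only if
$$r_{ijk}:=\frac{\tilde B_{ij}\tilde B_{jk}\tilde B_{ki}}{\tilde B_{ji}\tilde B_{kj}\tilde B_{ik}}\not\equiv1 .$$
For any further agent $v$, we have $r_{ijk}=r_{ijv}\,r_{jkv}\,r_{kiv}$. So if $\{i,j,k\}$ is irreversible, one of the three triples on the right is too. ∎

**Lemma 6.** *Let Assumption 1 hold, let $S$ be an irreversible triple, and fix the $p_i$. For almost all $\theta$:*

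- *(G1) $\mu\neq0$.*
- *(G2) None of the rational functions $F(s)$, $B_{ij}(s)$, $\Delta(A(s))$ is identically zero.*
- *(G3) $B_{11}B_{22}B_{33}\neq0$ at every zero of $F(s)$ at which all $h_u(s)$ are finite and nonzero.*
- *(G4) For every $s$ with $\operatorname{Re}s\ge0$, $f(s,\cdot)$ is not the zero polynomial.*

**Proof.** (G1) is clear. For (G2), evaluate at $s=1$, where $h_u=1/(\theta_up_u(1))$, and use (5) and (8).

For (G3), we first show that $F(h)$ is irreducible over $\mathbb C$. Suppose $F=F'F''$. As $F$ is multi-affine, the factors involve disjoint sets of variables. One of them vanishes at $0$, say $F'$. A variable $h_u$ of $F''$ would then be absent from the linear part of $F$, contrary to (5). So $F''$ is constant.

Since $F(0)=0\neq B_{ii}(0)$, the polynomial $F$ does not divide $B_{11}B_{22}B_{33}$. Their common zero set $\mathcal Z\subset\mathbb C^U$ is therefore empty or of dimension at most $|U|-2$. If (G3) fails, then $\theta_u=s/(p_u(s)h_u)$ for all $u\in U$ and some $(s,h)\in\mathbb C\times\mathcal Z$. These vectors lie in the image of a variety of dimension at most $|U|-1$ under a rational map. Hence they lie in the zero set of a nonzero polynomial.

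For (G4), the case $s=0$ is (G1). Let $s\ne0$, and suppose that no $p_u(s)$, $u\in U$, vanishes. In the variables $g_i=P_i+c_i$, the coefficients of $g_1g_2g_3$ and $g_2g_3$ in (6) are $\kappa F$ and $\kappa B_{11}$. By (G3) they are not both zero. There remain finitely many $s\ne0$, which do not depend on $\theta$. At each of them take $c_i=-P_i(s)$. The determinant in (3) becomes $\det(I+L[U]P(s)[U])$, a polynomial in $\theta$ with constant term one. ∎

### 5.2. Construction of the compensators

**Lemma 7.** *Let Assumption 1 and (G1)–(G3) hold. Suppose that $\mu w_i>0$ for some $i\in S$, and that $\det L[T]\neq0$ for some $T\subseteq S$ with $|T|\ge2$. Then there is a continuous $\gamma:[0,\infty]\to\mathbb R^3$ with $\mu f(s,\gamma(s))>0$ for all $s\in[0,\infty]$.*

**Proof.** Call $s\in(0,\infty)$ *regular* if none of the functions in (G2) vanishes at $s$. All but finitely many $s$ are regular. At a regular $s$, Lemma 4 applies to $X=A(s)+P(s)[S]$, and $f=\kappa Fq$. Moreover,
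$$\alpha q=\frac{B_{12}B_{23}B_{31}\,f}{\kappa F^4},\qquad F^6\alpha\pi_ix_i=B_{12}B_{23}B_{31}\,B_{jk}B_{kj}\,\big(B_{ii}+F(P_i+c_i)\big). \tag{9}$$
By (7), a trapped point also satisfies
$$\operatorname{sign}(\partial_if/f)=-\operatorname{sign}(\alpha\pi_i),\qquad i=1,2,3. \tag{10}$$

*Claim.* For every $s_0\in[0,\infty]$ there is $c\in\mathbb R^3$ with $\mu f(s_0,c)>0$ that is untrapped at all regular $s$ near $s_0$.

*Case 1: $0<s_0<\infty$ and $F(s_0)=0$.* By (G3), $B(s_0)$ has rank one and $B_{11}B_{22}B_{33}\ne0$. The multi-affine polynomial $f(s_0,\cdot)$ is then nonconstant, so it takes both signs. Choose any $c$ with $\mu f(s_0,c)>0$. As $s\to s_0$, the second expression in (9) tends to $(B_{11}B_{22}B_{33})^2>0$. This violates (7).

*Case 2: $0<s_0<\infty$ and $F(s_0)\neq0$.* Near $s_0$, the right side of (10) is constant on each side of $s_0$. So there are at most two sign vectors to avoid. The coefficient of $c_1c_2c_3$ in $f(s_0,\cdot)$ is nonzero. For $c=r\sigma$ with $\sigma\in\{\pm1\}^3$ and $r$ large, we therefore have $\operatorname{sign}(\partial_if/f)=\sigma_i$ at $s_0$, and hence near $s_0$. Four of the eight choices of $\sigma$ give $\mu f(s_0,c)>0$. One of these avoids both sign vectors.

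*Case 3: $s_0=\infty$.* There is now only one sign vector to avoid. Take $c_i=r\sigma_i$ for $i\in T$ and $c_i=0$ otherwise. By (4), for large $r$ we have $\operatorname{sign}(\partial_if/f)=\sigma_i$ for $i\in T$. Since $|T|\ge2$, at least two choices of $\sigma\in\{\pm1\}^T$ give $\mu f(\infty,c)>0$. One of them violates (10) for all large $s$.

*Case 4: $s_0=0$.* Take $c=0$, so that $\mu f(0,0)>0$ by (4). Suppose that $0$ is trapped along a sequence of regular $s\to0$. Put $m_i=w_i/\theta_i$ and $\mu_U=\sum_{u\in U}m_u$. By (5), $B_{ij}\to w_j$ and $FP_i\to\theta_i\mu_U$. Passing to the limit in (7) by means of (9) gives
$$m_1m_2m_3\,\mu<0,\qquad m_i(m_i+\mu_U)\le0\quad(i=1,2,3).$$
The second inequality shows that $m_1,m_2,m_3$ all have the sign of $-\mu_U$. The first then gives $\mu w_i<0$ for all $i\in S$, a contradiction. This proves the claim.

By compactness, there are points $0=s_0<s_1<\dots<s_n<s_{n+1}=\infty$ and vectors $c^0,\dots,c^n$ with the following properties. We have $\mu f(s,c^k)>0$ on $[s_k,s_{k+1}]$. For $1\le k\le n$, the point $s_k$ is regular, and $c^{k-1},c^k$ are untrapped at $s_k$. The last vector $c^n$ is the one provided by the claim at $\infty$.

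Lemma 4(ii) joins $c^{k-1}$ to $c^k$ by a path on which $\mu f(s_k,\cdot)>0$. The path is compact, so the inequality persists on it for $s$ near $s_k$. Let $\gamma$ traverse this path on a short interval around $s_k$ and be constant between these intervals. ∎

The next lemma closes two loops so that the third satisfies parity interlacing. Closing all loops but one in a generic way is an idea of Corfmat and Morse [10]; see also [13].

**Lemma 8.** *Let (G2) and (G4) hold, and let $\gamma:[0,\infty]\to\mathbb R^3$ be continuous with $f(s,\gamma(s))\neq0$ for all $s$. Then there are $C_1,C_2,C_3\in\mathcal{RH}_\infty$ that achieve consensus and satisfy $C_i(\infty)=\gamma_i(\infty)$.*

**Proof.** By the Weierstrass theorem, $\gamma_1,\gamma_2$ can be approximated uniformly by real polynomials $\hat C_1,\hat C_2$ in $1/(s+1)$ with $\hat C_i(\infty)=\gamma_i(\infty)$. Put
$$C_i=\hat C_i+\frac{t_i}{s+1},\qquad i=1,2 .$$
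For a close enough approximation and all small $t\in\mathbb R^2$,
$$f\big(s,C_1(s),C_2(s),\gamma_3(s)\big)\ \text{ has a constant nonzero sign on }[0,\infty]. \tag{11}$$

Call $t$ *bad* if $f(s,C_1(s),C_2(s),\cdot)\equiv0$ for some finite $s$ with $\operatorname{Re}s\ge0$. By (G2), outside a finite set of $s$ that does not depend on $t$, the factor $\kappa F$ is finite and nonzero and Lemma 4(i) applies. It expresses a bad $t$ as one of two pairs of rational functions of $s$. Two rational functions of one variable satisfy a nontrivial polynomial equation. Each of the finitely many remaining $s$ also imposes a nontrivial polynomial equation on $t$, by (G4). So the bad $t$ lie in the zero set of a nonzero polynomial, and we can fix a small real $t$ that is not bad.

Now define
$$a(s)=f\big(s,C_1(s),C_2(s),\gamma_3(\infty)\big),\qquad b(s)=\frac{\partial_3f\big(s,C_1(s),C_2(s),0\big)}{s+1}.$$
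Both lie in $\mathcal{RH}_\infty$. They have no common zero in $\operatorname{Re}s\ge0$, and $a(\infty)\neq0$. At every zero of $b$ in $[0,\infty]$, the value of $a$ equals the expression in (11). By Lemma 2, $a+bR$ is a unit for some $R\in\mathcal{RH}_\infty$. With $C_3=\gamma_3(\infty)+R/(s+1)$, this unit is $f(s,C(s))$, and Lemma 3 applies. ∎

**Theorem 2.** *Let Assumption 1 hold. Let $S$ be an irreversible triple such that $L[S]$ has a nonzero principal minor of order two or three. Then $S$ is sufficient for almost all gains $\theta$ for which $\mu w_i>0$ for some $i\in S$. Specifically, it is sufficient for all such gains that satisfy (G1)–(G4).*

**Proof.** Combine Lemmas 6, 7 and 8. ∎

### 5.3. Weight-balanced graphs

**Theorem 3.** *Suppose that the graph is weight-balanced, zero is a simple eigenvalue of $L$, all in-degrees are nonzero, and $L\neq L^T$. Then a chordless irreversible cycle exists. For any fixed $p_i$ in (1) and almost all gains $\theta$, the following hold for every such cycle.*

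*(i) Any three agents on the cycle are sufficient.*

*(ii) Suppose that the three agents are consecutive and that one of the six possible edges between them is absent, as is automatic when the cycle is longer than three. If $\tau>0$, all three compensators can be strictly proper. If $\tau<0$, two of them can be, whereas no strictly proper stable PFC achieves consensus even when placed on all $N$ agents.*

**Proof.** The cycle exists by Lemma 1.

(i) The triple is irreversible by Lemma 5(i), and $\mu w_i=\tau^2\sum_k\theta_k^{-1}>0$. To apply Theorem 2, it remains to find a nonzero minor. Suppose that all principal minors of order two of $X=L[S]$ vanish. Then $\pi_i=L_{jj}L_{kk}\neq0$, so the three agents are mutually adjacent and the cycle is the triangle $S$. With $d=L_{11}L_{22}L_{33}$, we get $\alpha\beta=d^2$ and $\det L[S]=\alpha+\beta-2d$. If this determinant vanished, then $(\alpha-\beta)^2=0$, contrary to irreversibility.

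(ii) One of the two products around the cycle is nonzero, so we can label the agents with $L_{31}L_{12}\neq0=L_{32}$. As $s\to\infty$, we have $K\to L[S]$. The entries $J_{31},J_{12},J_{32},J_{11}$ of $J=\operatorname{adj}K$ therefore tend to
$$-L_{22}L_{31},\qquad -L_{12}L_{33},\qquad L_{12}L_{31},\qquad L_{22}L_{33}.$$
In the notation of Lemma 7, if $c_1=0$, then
$$(\det K)^4\,\frac{\alpha\pi_1x_1}{A_{23}^2}=J_{31}J_{12}J_{32}\,(J_{11}+P_1\det K)\longrightarrow(L_{31}L_{12}L_{22}L_{33})^2>0 .$$
So every point $(0,c_2,0)$ is untrapped for large $s$. In Case 3 we may thus use any such point with $\tau(1+L_{22}c_2)>0$, and we take $c_2=0$ if $\tau>0$. Lemma 8 then gives $C(\infty)=(0,c_2,0)$.

Finally, let $\tau<0$ and let $C$ be strictly proper, on any set of agents. By (4), $f(s,C(s))$ is negative at $0$ and equals one at $\infty$. It therefore has a positive zero. ∎

**Remark 1.** Feedthrough on every agent turns (2) into an algebraic loop across the whole network. In Theorem 3(ii), the loop is either absent or a scalar equation that agent 2 solves locally.

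**Remark 2.** The condition on the in-degrees cannot be dropped. Let $N$ be even, let $Z$ be the cyclic shift, and let $L=Z-Z^2$. Then $\tau=-1$, and every closed directed path visits at least $N/2$ agents. If $|S|<N/2$, then (4) gives $f(0,\cdot)<0$ and $f(\infty,\cdot)=1$, so $S$ is not sufficient.

Nor can "almost all" be replaced by "all". Let $L$ be the sum of $\mathbf 1\mathbf 1^T-NI$ and the Laplacian of a unit directed triangle on agents $1,2,3$, and let $P_i=1/s$. Two uncompensated agents $i,j>3$ satisfy $\dot y_i-\dot y_j=N(y_i-y_j)$. So at least $N-4$ compensators are needed.

### Example 2

In Example 1, add a small $\varepsilon\neq0$ to the weight of every clockwise edge. The hypotheses of Theorem 3 now hold, and the ring is the only possible irreversible cycle. For almost all gains, any three agents are sufficient, whereas $N-1$ were needed at $\varepsilon=0$. For $N\ge5$, the resulting compensators fail at $\varepsilon=0$, so they are necessarily fragile when $\varepsilon$ is small.

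Next, take any strongly connected weight-balanced graph with $L\ne L^T$ in which all weights are negative. Without compensation, a network of integrators on it has $N-1$ unstable modes. Passivating the compensated graph, as in [8], would require $v^TL^\dagger v\ge0$ on $\mathcal V_S$. Here $v^TL^\dagger v<0$ for all nonzero $v\perp\mathbf 1$, so that approach needs at least $N-1$ compensators. By Theorem 3, three suffice for almost all gains.

### 5.4. Two compensators do not suffice

**Theorem 4.** *For every $N\ge17$, there are a graph satisfying the hypotheses of Theorem 3 and a nonempty open set of gains such that, for $P_i=\theta_i/s$, no set of two agents is sufficient.*

**Proof.** Connect three hubs by a directed triangle with $a_{12}=a_{23}=a_{31}=1$. Attach $7$ leaves to hub 1 and $N-10\ge7$ leaves to hub 2 by undirected edges of weight $-1$. The graph is weight-balanced, its in-degrees are nonzero, and $\tau=(-1)^{N-3}$. Let hub 1 and its leaves have gains below $1$, and let the leaves of hub 2 have gains above $14$. A *branch* is a hub together with its leaves.

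Suppose that $C$ achieves consensus with $|S|=2$, and let $E=I[\mathcal N,S]$. By (6), the bordered matrix
$$W(s)=\begin{bmatrix}M(s)&E\\ E^T&-(P(s)+C(s))[S]\end{bmatrix}$$
has determinant $f(s,C(s))/\kappa(s)$, which is nonzero for all $s>0$.

Some branch $k$ is disjoint from $S$. Eliminating its leaves $\ell$ turns the diagonal entry of hub $k$ into
$$\eta(s)=1+\frac s{\theta_k}-\sum_\ell\frac{s}{s-\theta_\ell}.$$
Let $\mathcal I=[14,\infty)$ if $k=1$, and $\mathcal I=(0,14]$ otherwise. By the choice of gains, $\eta$ is finite and positive on $\mathcal I$.

Now eliminate hub $k$ as well. The remaining matrix is symmetric except for the two entries linking the other hubs, which are $-1$ and $-1/\eta$. These are the only links between the two remaining branches, each taken with its border indices. A diagonal similarity therefore replaces both by $-\eta^{-1/2}$. We obtain a continuous, nonsingular, symmetric matrix on $\mathcal I$, whose number $n$ of negative eigenvalues is constant.

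Deleting the two hubs and the two border indices leaves a diagonal matrix. Its entries are $s/\theta_\ell-1$ for uncompensated leaves and $-1$ for compensated leaves. By Cauchy interlacing, the number of its negative entries stays between $n-4$ and $n$. However, as $s$ crosses $\mathcal I$, at least $7-2=5$ entries change from negative to positive, and none changes back. This is a contradiction. ∎

### 5.5. Unbalanced graphs

We now fix the agents, which may be identical integrators, and vary the weights.

**Theorem 5.** *Fix agents of the form (1) and the edge set of a strongly connected digraph.*

*(i) If the digraph has a directed cycle of length at least three, then for almost all real edge weights some three agents are sufficient.*

*(ii) Otherwise it is a tree with all edges bidirectional. If all its weights are negative, every sufficient set has at least $N-1$ agents.*

**Proof.** For a positive diagonal matrix $D$,
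$$\det\big(I+DL(P+C)\big)=\det\big(I+L(DP+DC)\big). \tag{12}$$
So scaling the rows of $L$ has the same effect on sufficiency as scaling the gains.

(i) For positive weights, $L$ is an irreducible singular M-matrix, so its proper principal minors are positive. The difference of the two products around the given cycle is also a nonzero polynomial in the weights. Hence, for almost all weights, all proper principal minors are nonzero and an irreversible cycle exists. Fix such weights. By Lemmas 1(i) and 5, every agent belongs to an irreversible triple. Whenever $\mu\ne0$, some agent has $\mu w_i>0$. By Theorem 2, some triple is sufficient for almost all gains.

Let $\mathcal B$ be the set of Laplacians on the given edge set for which, with the given gains, no triple is sufficient. It is closed, because a unit remains a unit under small perturbations. By the previous paragraph and (12), for almost every $L$ we have $DL\notin\mathcal B$ for almost every positive diagonal $D$. By Fubini's theorem, there is one $D$ for which $\{L:DL\in\mathcal B\}$ is null. The map $L\mapsto DL$ is linear and invertible, so $\mathcal B$ is null.

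(ii) Every edge lies on a closed directed path without repeated agents, which must have length two. So all edges are bidirectional and the underlying graph is a tree. For negative weights, there is a positive diagonal $D$ such that $DL$ is symmetric. It has a simple zero eigenvalue and $n_-(DL)=N-1$. By (12) and the implication (a)⇒(c) of Theorem 1, $|S|\ge N-1$. ∎

## 6. Conclusion

We have studied how many agents of the form (1) need a stable PFC for consensus over a signed weighted graph. On undirected graphs, the compensated agents must carry the whole negative inertia of the Laplacian, which can require all but one of them. On weight-balanced graphs with a non-symmetric Laplacian, a simple zero eigenvalue and nonzero in-degrees, three agents suffice for almost all gains, and this number is optimal in general.

The saving has a cost. The design in [8] applies to nonlinear passive agents and needs only one index of the graph, while our three compensators depend on the whole linear model. Their least order and their best robustness margin remain open, as do extensions to nonlinear, oscillatory and multi-output agents.

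## References

[1] D. Zelazo, M. Bürger, On the definiteness of the weighted Laplacian and its connection to effective resistance, in: 53rd IEEE Conference on Decision and Control, 2014, pp. 2895–2900.

[2] J. C. Bronski, L. DeVille, Spectral theory for dynamics on graphs containing attractive and repulsive interactions, SIAM Journal on Applied Mathematics 74 (1) (2014) 83–105.

[3] W. Chen, D. Wang, J. Liu, Y. Chen, S. Z. Khong, T. Başar, K. H. Johansson, L. Qiu, On spectral properties of signed Laplacians with connections to eventual positivity, IEEE Transactions on Automatic Control 66 (5) (2021) 2177–2190.

[4] A. Clark, Q. Hou, L. Bushnell, R. Poovendran, Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach, arXiv:1709.02212 (2017).

[5] H. Shao, L. Pan, Distributed stabilization of signed networks via self-loop compensation, arXiv:2109.12555 (2021).

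[6] I. Bar-Kana, On parallel feedforward and simplified adaptive control, IFAC Proceedings Volumes 20 (2) (1987) 99–104.

[7] H. Kim, S. Kim, J. Back, H. Shim, J. H. Seo, Design of stable parallel feedforward compensator and its application to synchronization problem, Automatica 64 (2016) 208–216.

[8] M. Li, I. Lestas, L. Qiu, Parallel feedforward compensation for output synchronization: Fully distributed control and indefinite Laplacian, arXiv:2110.12787 (2021).

[9] S.-H. Wang, E. J. Davison, On the stabilization of decentralized control systems, IEEE Transactions on Automatic Control 18 (5) (1973) 473–478.

[10] J. P. Corfmat, A. S. Morse, Decentralized control of linear multivariable systems, Automatica 12 (5) (1976) 479–495.

[11] D. C. Youla, J. J. Bongiorno, C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, Automatica 10 (2) (1974) 159–173.

[12] M. Vidyasagar, Control System Synthesis: A Factorization Approach, MIT Press, 1985.

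[13] K. A. Ünyelioğlu, A. B. Özgüler, Ü. Özgüner, Decentralized blocking zeros and the decentralized strong stabilization problem, IEEE Transactions on Automatic Control 40 (11) (1995) 1905–1918.

[14] F. P. Kelly, Reversibility and Stochastic Networks, Wiley, 1979.
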